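\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rl}{\underline{r}}
\newcommand{\ru}{\overline{r}}
\newcommand{\Vl}{\underline{V}}
\newcommand{\Vu}{\overline{V}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Global stability up to criticality for a mean-field spiking network with monotone recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

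\begin{abstract}
We study the mean-field limit of age-dependent Hawkes processes whose intensity is a non-decreasing function of the age times a Lipschitz function, bounded away from zero, of the input. Under a constant stimulus, we prove that every solution converges to the unique steady state whenever the connectivity $\alpha$ is at most the critical value $1$, for every integrable delay kernel. For the linear model with an absolute refractory period this threshold is exact: for each $\alpha>1$, some kernel and stimulus sustain oscillations. The key fact is that the firing rate of a refractory neuron eventually ranges over a shorter interval than its input does. For $\alpha\le1$ we deduce that weakly modulated periodic stimuli entrain the system, whereas strong ones can fail to do so at any $\alpha>0$. Finally, for $\alpha\le 1$, bounded weights, an absolute refractory period and a regular, exponentially decaying kernel, the network of $n$ neurons reaches an expected distance $O(n^{-1/2})$ from the steady state and keeps it for all times.
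\end{abstract}

\noindent\textit{Mathematics Subject Classification}: 60G55, 35B40, 45D05, 92B20.

\section{Introduction}

Neural networks are often thought to respond best to stimuli when they operate near a critical point \cite{KC}. Chevallier \cite{Che18} examined this idea on age-dependent Hawkes processes, whose mean-field limit \cite{Che17} is the time elapsed equation of Pakdaman, Perthame and Salort \cite{PPS10}. He differentiated the steady activity with respect to the stimulus and showed that this \emph{sensitivity} is largest at a connectivity $\alpha$ below the critical value $\alpha_c=1$, and close to it for weak stimuli.

That computation describes the network only if the network reaches its steady state. As pointed out in \cite{Che18}, convergence was known below some value $\alpha_{\rm weak}$ whose position relative to $\alpha_c$ was unknown. The same paper ends by asking whether the system reproduces periodic signals, and what sensitivity should mean for inputs that vary in time.

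Without age dependence, stability for $\alpha<1$ follows from a contraction argument \cite{BM,DFH}; see \cite{AN,DL} for finer long time results. Refractoriness changes the problem. A strongly driven refractory neuron is a weakly damped oscillator, and delays can synchronize such oscillators \cite{Ger,Deg}. With delay, the global convergence results that we know of are perturbative \cite{MW,Weng,CCT1,PRS}. For instance, \cite{CCT1} requires the nonlinearity to be small in terms of the spectral gap of one neuron, and this gap vanishes as the stimulus grows. Local stability criteria are given in \cite{CCT2}. Without delay, convergence is known for weak coupling \cite{PPS10,CY}, for inhibitory networks \cite{PRS} and, under a monotonicity condition, for an absolute refractory period \cite{TCPS}. Stability of a network of fixed size is proved in \cite{RDL}.

Our main result (Theorem \ref{thm:main}) is that the steady state attracts every solution for all $\alpha\le\alpha_c$. It holds for every stimulus level, every integrable kernel, of either sign, and every intensity of product form with non-decreasing recovery (Assumption \ref{ass}). In the model of \cite{Che18} this statement is false for every $\alpha>\alpha_c$ (Theorem \ref{thm:sharp}). So the largest value of $\alpha_{\rm weak}$ valid for all kernels and stimuli is exactly $\alpha_c$. We then treat periodic stimuli (Theorem \ref{thm:periodic}) and, under additional assumptions, the finite network (Theorem \ref{thm:finite}).

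The proof compares the \emph{ranges} of input and output rather than two solutions. If the input rate of a neuron moves in an arbitrary way inside an interval of length $\eps$, its firing rate is eventually confined to an explicit interval of the same length, and in fact to a shorter one. To see this, we use that a population which is older now is younger later. Such an order-reversing recursion can be trapped between two envelopes, a device familiar from anti-monotone spin systems \cite{HN}. The new point is that an exponential tilt of the interspike distribution gives explicit envelopes with exactly the constant needed.

Section \ref{sec:model} states the results. Section \ref{sec:one} proves the inequality for one neuron, and Sections \ref{sec:main}--\ref{sec:finite} prove the four theorems.

\section{Model definition and main results}\label{sec:model}

The network has $n$ neurons with spike trains $N^1,\dots,N^n$. The age $S^i_t$ is the time since the last spike of neuron $i$, and the intensity of $N^i$ is
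\begin{equation}\label{eq:network}
\lambda^i_t=\phi(S^i_{t-})\,\Phi\big(\mu(t)+X^i_t\big),\qquad
X^i_t=\frac1n\sum_{j=1}^n\alpha_{ij}\int_0^{t-}h(t-t')\,N^j(dt').
\end{equation}
The weights $\alpha_{ij}$ are i.i.d.\ with mean $\alpha\ge0$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The recovery function $\phi:\R_+\to[0,1]$ is non-decreasing and right-continuous, with $\phi(0)<1=\lim_{s\to\infty}\phi(s)$. The rate function $\Phi:\R\to\R$ is $1$-Lipschitz, with $\inf\Phi>0$. The kernel $h:\R_+\to\R$ satisfies $\int|h|=1$. The stimulus $\mu$ is a bounded Borel function.
\end{assumption}

The model of \cite{Che18} has $\phi(s)=\mathbf 1_{s\ge\delta}$ with $\delta>0$, $h\ge0$, and the linear rate $\mu+x$. We call it the \emph{dead time model} and always take $\inf\mu>0$ in it. It fits Assumption \ref{ass} with $\Phi(z)=\max(z,\mu_0)$, for any $0<\mu_0\le\inf\mu$.

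The mean-field system associated with \eqref{eq:network} is
\begin{equation}\label{eq:pde}
\begin{cases}
(\partial_t+\partial_s)u(t,s)+r(t)\phi(s)u(t,s)=0,\\[2pt]
a(t):=u(t,0)=r(t)\int_0^\infty\phi(s)u(t,s)\,ds,\\[2pt]
r(t)=\Phi\big(\mu(t)+\alpha\int_0^th(t-t')a(t')\,dt'\big).
\end{cases}
\end{equation}
We call $r$ the \emph{input} and $a$ the \emph{activity}. The initial law $u(0,\cdot)$ is any probability measure on $\R_+$. The first two lines mean that $u(t,\cdot)$ is the law of the right-continuous age $S_t$ of a neuron with intensity $r(t)\phi(S_{t-})$, and that $a(t)=r(t)\E\phi(S_t)$.

There is a unique solution with $r$ locally bounded. Indeed $a\le r$, and coupling two neurons gives $|a-a'|(t)\le|r-r'|(t)+r(t)\int_0^t|r-r'|$, so Picard iteration converges on bounded intervals in an exponentially weighted supremum norm. A bounded activity before time $0$ amounts to adding to $\mu(t)$ a term that tends to $0$.

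Put $\Lambda(s)=\int_0^s\phi$ and $F(\rho)=1/\int_0^\infty e^{-\rho\Lambda}$. A \emph{steady state} for the constant stimulus $\bar\mu$ is a solution of
\begin{equation}\label{eq:steady}
u_\infty(s)=a_\infty e^{-r_\infty\Lambda(s)},\qquad a_\infty=F(r_\infty),\qquad r_\infty=\Phi\Big(\bar\mu+\alpha a_\infty\int_0^\infty h\Big).
\end{equation}

\begin{definition}
The \emph{oscillation} of a bounded function is $\osc f=\limsup_{t\to\infty}f(t)-\liminf_{t\to\infty}f(t)$.
\end{definition}

We write $\|\cdot\|$ for the supremum norm.

\begin{theorem}\label{thm:main}
Let $\alpha\le1$ and $\bar\mu\in\R$.
\begin{enumerate}[(i)]
\item There is exactly one steady state. If $\mu(t)\to\bar\mu$ then, for every initial law, $a(t)\to a_\infty$ and $u(t,\cdot)\to u_\infty$ in total variation.
\item If moreover $\int|h(t)|e^{\gamma t}dt<\infty$ and $\mu(t)-\bar\mu=O(e^{-\gamma t})$ for some $\gamma>0$, both convergences are exponentially fast, uniformly in the initial law.
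\item If $\alpha<1$, then $\osc a\le(1-\alpha)^{-1}\osc\mu$ for every stimulus and every initial law.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:sens}
The ratio $\osc a/\osc\mu$ is a sensitivity for stimuli of any shape and size. In the dead time model with $\alpha<1$, its supremum over stimuli is exactly $1/(1-\alpha)$, for every kernel. Indeed, let $\mu$ alternate between $\bar\mu$ and $2\bar\mu$. If the plateaus lengthen fast enough, (i) gives $\osc a\ge a_\infty(2\bar\mu)-a_\infty(\bar\mu)$, and $a_\infty(\bar\mu)\sim\bar\mu/(1-\alpha)$ as $\bar\mu\to0$ by \cite{Che18}. So below criticality no resonance gives a larger gain than a weak and slow signal does.
\end{remark}

\begin{theorem}\label{thm:sharp}
Consider the dead time model with $\alpha>1$. For every small enough $\bar\mu>0$ there are $T>0$, a bounded probability density $h$ on $[0,T]$, an initial law, and a stimulus equal to $\bar\mu$ on $[T,\infty)$, for which $a$ is $T$-periodic and not constant.
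\end{theorem}

Here the stimulus on $[0,T)$ only encodes the activity before time $0$. Next, call \emph{$T$-periodic regime} a solution of \eqref{eq:pde} on the whole time axis, with $\int_{-\infty}^t$ in the last line, which has bounded input and period $T$.

\begin{theorem}\label{thm:periodic}
\begin{enumerate}[(i)]
\item If $\alpha\le1$ and $\mu$ is $T$-periodic, there is a $T$-periodic regime.
\item Let $\alpha\le1$ and $\bar\mu\in\R$. There is $\eta>0$, independent of $T$, with the following property. If $\mu$ is $T$-periodic and $\|\mu-\bar\mu\|\le\eta$, there is a $T$-periodic regime, with activity $a^\star$, such that $a(t)-a^\star(t)\to0$ for every initial law.
\item Consider the dead time model with any $\alpha>0$ and any probability density $h$ supported in $[0.24\,\delta,0.26\,\delta]$. There are a stimulus of period $T=2.25\,\delta$ and an initial law for which $a(t+T)-a(t)$ does not tend to $0$.
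\end{enumerate}
\end{theorem}

In (iii) almost the whole population fires at the start of every even period, and almost none of it at the start of the odd ones. This cannot happen when $\alpha=0$, by Lemma \ref{lem:forget}. It also shows that Theorem \ref{thm:main} does not come from a contraction between solutions valid for all stimuli.

For the last result, let $V^n_t(\ell)=\frac1n\sum_i\mathbf 1_{S^i_t\ge\ell}$ and $V_\infty(\ell)=\int_\ell^\infty u_\infty$.

\begin{theorem}\label{thm:finite}
Consider \eqref{eq:network} with a constant stimulus $\bar\mu$ and bounded i.i.d.\ weights, of either sign, with mean $\alpha\in[0,1]$. Suppose that $\phi=0$ on $[0,\delta)$ for some $\delta>0$, and that $e^{2\gamma t}h(t)$ has bounded variation on $\R_+$ for some $\gamma>0$. There are $c,C>0$ such that, for all $n$, all $t\ge0$ and all deterministic initial ages,
\[
\E\|V^n_t-V_\infty\|\le C\big(e^{-ct}+n^{-1/2}\big).
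\]
\end{theorem}

Taking $\ell=\delta$ gives the same bound for the distance between $a_\infty$ and the empirical firing rate on $(t-\delta,t]$.

\section{Response of one neuron to a bounded input}\label{sec:one}

Fix $0<\rl<\ru$. In this section the input $r$ is a given Borel function with values in $[\rl,\ru]$, and constants depend only on $\phi,\rl,\ru$. Let $V_t(\ell)=\mathbb P(S_t\ge\ell)$ for $\ell\ge0$. For right-continuous $f$ of bounded variation,
\begin{equation}\label{eq:ibp}
\E f(S_t)=f(0)+\int_{(0,\infty)}V_t\,df .
\end{equation}
The age at time $t$ is at least $\ell$ when there is no spike in $(t-\ell,t]$. So, if the process is defined at time $t-\ell$,
\begin{equation}\label{eq:rec}
V_t(\ell)=\E\,g_t(S_{t-\ell},\ell),\qquad g_t(s,\ell)=\exp\Big(-\int_0^\ell r(t-\ell+y)\phi(s+y)\,dy\Big).
\end{equation}
The function $g_t(\cdot,\ell)$ is Lipschitz and \emph{non-increasing}. Its total variation is therefore at most $w(\ell):=e^{-\rl\Lambda(\ell)}-e^{-\ru\ell}$. Since $w$ is continuous, $w<1$ and $\Lambda(\ell)/\ell\to1$, we can fix $\kappa>0$ such that
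\begin{equation}\label{eq:w}
\bar w:=\sup_{\ell\ge0}e^{\kappa\ell}w(\ell)<1,\qquad e^{-\rl\Lambda(\ell)}\le Ce^{-\kappa\ell}.
\end{equation}

The first lemma is a version, for the Kolmogorov distance, of the loss of memory usually obtained by Doeblin's method \cite{CY}.

\begin{lemma}\label{lem:forget}
Two neurons with the same input on $[t_0,\infty)$ satisfy, for $t\ge t_0$,
\[
\|V_t-V'_t\|+|a(t)-a'(t)|\le Ce^{-\kappa(t-t_0)}\|V_{t_0}-V'_{t_0}\|.
\]
\end{lemma}

\begin{proof}
Take $t_0=0$ and put $d(t)=\|V_t-V'_t\|$. For $\ell\le t$, \eqref{eq:ibp} and \eqref{eq:rec} give $|V_t-V'_t|(\ell)\le w(\ell)d(t-\ell)$. For $\ell>t$ we have $V_t(\ell)=\E[\mathbf 1_{S_0\ge\ell-t}\,g_t(S_0,t)]$, so $|V_t-V'_t|(\ell)\le2e^{-\rl\Lambda(t)}d(0)$. Hence $M=\sup_{t\le T}e^{\kappa t}d(t)$ satisfies $M\le\max(\bar wM,Cd(0))$, and $M\le Cd(0)$. Finally $|a-a'|(t)\le\ru d(t)$, by \eqref{eq:ibp} with $f=\phi$.
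\end{proof}

Suppose that $r$ is defined on $\R$. Letting the starting time go to $-\infty$ in Lemma \ref{lem:forget} gives a unique family of laws that follows the dynamics at all times. We call it the \emph{driven regime} and denote its activity by $\cA[r]$. It depends only on the past of $r$ and commutes with time shifts. For a constant input $\rho$ it has density $F(\rho)e^{-\rho\Lambda}$ and activity $F(\rho)$.

\begin{proposition}\label{prop:range}
There is $\theta=\theta(\phi,\rl,\ru)\in(0,1)$ with the following property. Let $r$ be defined on $\R$ with values in $[r_-,r_+]\subset[\rl,\ru]$, and put
\[
\eps=r_+-r_-,\qquad G=e^{-r_-\Lambda},\qquad Z=\int_0^\infty e^{-\eps y}G(y)\,dy,\qquad \Vu(\ell)=\frac1Z\int_0^\infty e^{-\eps y}G(\ell+y)\,dy .
\]
Then the driven regime satisfies, for all $t$ and $\ell$,
\begin{equation}\label{eq:envelope}
e^{-\eps\ell}\,\Vu(\ell)\le V_t(\ell)\le\Vu(\ell),\qquad \frac1Z-\eps\le\cA[r](t)\le\frac1Z-(1-\theta)\eps .
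\end{equation}
In particular, if $r'$ is another input with values in $[r_-,r_+]$, then for all $t,t'$
\begin{equation}\label{eq:range}
|\cA[r](t)-\cA[r'](t')|\le\theta\eps,\qquad\|V_t-V'_{t'}\|\le C\eps .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the envelopes.} Let $g_\pm(s,\ell)=e^{-r_\pm(\Lambda(s+\ell)-\Lambda(s))}$, so that $g_+\le g_t\le g_-$. Put
\[
\Vl(\ell)=e^{-\eps\ell}\,\Vu(\ell)=\frac1Z\int_\ell^\infty e^{-\eps y}G(y)\,dy .
\]
Both $\Vu$ and $\Vl$ are tail functions of probability laws, with respective densities
\[
p=G/Z-\eps\Vu,\qquad q(s)=e^{-\eps s}G(s)/Z .
\]
Since $0\le-G'=r_-\phi G\le r_-G$, differentiating $\Vu$ under the integral gives $0\le p\le r_-\Vu$. Therefore
\begin{equation}\label{eq:key}
r_+p=r_-p+\eps p\le r_-(p+\eps\Vu)=r_-G/Z .
\end{equation}
It follows that $p'=\eps p-r_-\phi G/Z\le(\eps-r_+\phi)p$ almost everywhere, and so
\[
e^{-\eps\ell}p(s+\ell)\le p(s)g_+(s,\ell).
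\]
We also have $q(s)g_-(s,\ell)=e^{-\eps s}G(s+\ell)/Z$. Integrating these two relations in $s$ gives
\begin{equation}\label{eq:super}
\int_0^\infty p(s)g_+(s,\ell)\,ds\ge\Vl(\ell),\qquad\int_0^\infty q(s)g_-(s,\ell)\,ds=\Vu(\ell).
\end{equation}
Moreover, \eqref{eq:key} and an integration by parts give respectively
\begin{equation}\label{eq:ends}
r_+\int\phi p\le\frac1Z\int(-G')=\frac1Z,\qquad r_-\int\phi q=\frac1Z\int_0^\infty e^{-\eps s}(-G'(s))\,ds=\frac1Z-\eps .
\end{equation}

\emph{Step 2: comparison.} Let $\xi_t=\Vu-V_t$ and $\zeta_t=V_t-\Vl$. The kernels
\[
k_\pm(s,\ell):=-\partial_sg_\pm(s,\ell)=r_\pm\big(\phi(s+\ell)-\phi(s)\big)g_\pm(s,\ell)
\]
are non-negative, and their integrals in $s$ are at most $w(\ell)\le\bar w$. By \eqref{eq:ibp}, \eqref{eq:rec} and \eqref{eq:super},
\begin{equation}\label{eq:gaps}
\begin{aligned}
\xi_t(\ell)&=\E\big[(g_--g_t)(S_{t-\ell},\ell)\big]+\int_0^\infty k_-(s,\ell)\,\zeta_{t-\ell}(s)\,ds,\\
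\zeta_t(\ell)&\ge\E\big[(g_t-g_+)(S_{t-\ell},\ell)\big]+\int_0^\infty k_+(s,\ell)\,\xi_{t-\ell}(s)\,ds .
\end{aligned}
\end{equation}
Both expectations are non-negative. Let $D\le1$ be the supremum over $t$ and $\ell$ of the negative parts of $\xi_t(\ell)$ and $\zeta_t(\ell)$. Then $D\le\bar wD$, so $D=0$. This is the first half of \eqref{eq:envelope}. With \eqref{eq:ibp} and \eqref{eq:ends}, it gives
\begin{equation}\label{eq:almost}
\frac1Z-\eps\le r_-\E\phi(S_t)\le\cA[r](t)\le r_+\E\phi(S_t)\le\frac1Z-r_+\int_{(0,\infty)}\xi_t\,d\phi .
\end{equation}

\emph{Step 3: strictness.} It remains to show that $\int\xi_t\,d\phi\ge c\eps$. The reason is that $\xi_t$ could be small only if the input had been close to both $r_-$ and $r_+$ on one time interval. Since $\phi(0)<\phi(\infty)$, there is $b>0$ with $\phi(9b)<\phi(11b)$.

The event $\{S_{t-\ell}\ge11b\}$ has probability at least $e^{-11b\ru}$, and on it $\phi(S_{t-\ell}+y)\ge\phi(11b)>0$. Keep only the expectations in \eqref{eq:gaps}, restrict them to this event and use $e^x-1\ge x$. For $\ell\le11b$ this gives
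\begin{equation}\label{eq:s1}
\xi_t(\ell)\ge c\int_{t-\ell}^t(r-r_-),\qquad\zeta_t(\ell)\ge c\int_{t-\ell}^t(r_+-r).
\end{equation}
For $2b\le\ell\le11b$ we have $k_\pm(s,\ell)\ge c$ when $11b-\ell\le s\le9b$. Keeping only the integrals in \eqref{eq:gaps} then gives
\begin{equation}\label{eq:s2}
\xi_t(\ell)\ge c\int_{11b-\ell}^{9b}\zeta_{t-\ell}(s)\,ds,\qquad\zeta_t(\ell)\ge c\int_{11b-\ell}^{9b}\xi_{t-\ell}(s)\,ds .
\end{equation}

Let $\tau\in\R$ and $J=[\tau-8b,\tau-5b]$. For $s\in[8b,9b]$, \eqref{eq:s1} gives $\zeta_\tau(s)\ge c\int_J(r_+-r)$. For $s\in[4b,5b]$ and $s'\in[7b,9b]$ we have $J\subset[\tau-s-s',\tau-s]$, so \eqref{eq:s2} and \eqref{eq:s1} give
\[
\zeta_\tau(s)\ge c\int_{7b}^{9b}\xi_{\tau-s}(s')\,ds'\ge c'\int_J(r-r_-).
\]
Adding the two contributions, $\int_{2b}^{9b}\zeta_\tau\ge c\eps$ for every $\tau$. By \eqref{eq:s2}, $\xi_t(\ell)\ge c\eps$ for $\ell\in(9b,11b]$. This interval has positive $d\phi$-measure, so \eqref{eq:almost} yields \eqref{eq:envelope}.

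Finally, \eqref{eq:super} gives $\Vu(\ell)\le e^{-\rl\Lambda(\ell)}$, so $\Vu(\ell)-\Vl(\ell)\le\eps\ell\,\Vu(\ell)\le C\eps$. The bounds in \eqref{eq:envelope} depend on the input only through $r_\pm$, and \eqref{eq:range} follows.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

\emph{The input is bounded.} Choose $s_1>0$ with $\phi(s_1)<1$. Write $a=a_1+a_2$, where $a_1$ counts the spikes emitted at an age at most $s_1$. Then $a_1\le\phi(s_1)r$ and $a_2\le r$. The spikes counted by $a_2$ are more than $s_1$ apart, so $\int_t^{t+s_1}a_2\le1$. Write $|h|=h_1+h_2$ with $h_1,h_2\ge0$, where $h_1$ is bounded with compact support and $\int h_2\le(1-\phi(s_1))/2$. For any input with $r\le M$ up to time $t$, we get
\begin{equation}\label{eq:apriori}
(|h|*a)(t)\le\tfrac12\big(1+\phi(s_1)\big)M+C_0,
\end{equation}
where $C_0$ depends only on $h_1$ and $s_1$. Since $r\le\Phi(0)+\|\mu\|+|h|*a$, the solution satisfies $r\le M_0$. The constant $M_0$ does not depend on the initial law, and depends on $\mu$ only through an upper bound on $\|\mu\|$. We apply Section \ref{sec:one} with $\rl=\frac12\inf\Phi$ and $\ru=M_0+1$.

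\medskip
\emph{Proof of (iii).} For $t_0\ge0$ and $\rho\in[\rl,\ru]$, let $r^{t_0,\rho}$ be the input equal to $\rho$ before $t_0$ and to $r$ from $t_0$ on. By Lemma \ref{lem:forget}, $a(t)-\cA[r^{t_0,\rho}](t)\to0$. Take $\rho=r(t_0)$, apply \eqref{eq:range} and let $t_0\to\infty$. This gives the first of the inequalities
\begin{equation}\label{eq:loop}
\osc a\le\theta\osc r,\qquad\osc r\le\osc\mu+\alpha\osc a .
\end{equation}
The second follows by dominated convergence from
\[
|r(t)-r(t')|\le|\mu(t)-\mu(t')|+\alpha\int_0^\infty|h(y)|\,|a(t-y)-a(t'-y)|\,dy,
\]
where $a=0$ at negative times. Hence $\osc a\le\theta(1-\alpha\theta)^{-1}\osc\mu$ for all $\alpha\le1$, which implies (iii).

\medskip
\emph{Proof of (i).} If $\mu(t)\to\bar\mu$, then \eqref{eq:loop} and $\alpha\theta<1$ show that $r$ has a limit $r_\infty$. The comparison above with $\rho=r_\infty$ gives $a(t)\to F(r_\infty)$. Passing to the limit in \eqref{eq:pde} yields a solution of \eqref{eq:steady}. Proposition \ref{prop:range}, applied to two constant inputs, gives $|F(\rho)-F(\rho')|<|\rho-\rho'|$ for all distinct $\rho,\rho'>0$. So the steady state is unique.

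On $[0,t)$ the law $u(t,\cdot)$ has density $a(t-s)g_t(0,s)$, and its remaining mass is at most $e^{-\rl\Lambda(t)}$. Therefore
\begin{equation}\label{eq:tv}
\|u(t,\cdot)-u_\infty\|_{TV}\le Ce^{-\kappa t}+C\int_0^te^{-\kappa s}\Big(|a(t-s)-a_\infty|+\int_{t-s}^t|r-r_\infty|\Big)ds,
\end{equation}
which tends to $0$.

\medskip
\emph{Proof of (ii).} For the moment let $\mu$ be any bounded stimulus, and choose the bound on $\|\mu\|$ that defines $M_0$ larger than $|\bar\mu|$, so that $r_\infty\le M_0$. Put
\[
\psi(t)=\mu(t)-\bar\mu-\alpha a_\infty\int_t^\infty h,\qquad d(t)=\|V_t-V_\infty\|.
\]
Let $D_r(t)$ be the diameter of $\{r(t'):t'\ge t\}\cup\{r_\infty\}$, and let $D_a(t)$ be that of $\{a(t'):t'\ge t\}\cup\{a_\infty\}$. The driven regime of $r^{t,r_\infty}$ has tail function $V_\infty$ at time $t$. So Lemma \ref{lem:forget} and \eqref{eq:range} give, for all $t,L\ge0$,
\begin{equation}\label{eq:12}
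D_a(t+L)\le\theta D_r(t)+C_1e^{-\kappa L}d(t),\qquad d(t+L)\le C_1D_r(t)+C_1e^{-\kappa L}d(t).
\end{equation}
Now extend $a$ by $a_\infty$ at negative times. Then $r(t)=\Phi\big(\bar\mu+\psi(t)+\alpha\int_0^\infty h(y)a(t-y)dy\big)$, whence
\begin{equation}\label{eq:3}
D_r(t)\le\int_0^\infty|h(y)|\,D_a\big((t-y)^+\big)\,dy+2\sup_{t'\ge t}|\psi(t')| .
\end{equation}

Assume that $\int|h|e^{\gamma t}<\infty$ and that $K:=d(0)+\sup_te^{\gamma t}|\psi(t)|$ is finite, as is the case in (ii). Fix $L$ so large that $\varrho=C_1e^{-\kappa L}$ satisfies $\varrho<1$ and $\theta+C_1\varrho/(1-\varrho)<1$. For $0<c\le\gamma$ and $T>0$, let $[f]=\sup_{t\le T}e^{ct}f(t)$. At a time $t\ge L$ use \eqref{eq:12} with the pair $(t-L,L)$, and at a time $t<L$ use it with the pair $(0,t)$. Together with \eqref{eq:3}, this gives
\begin{gather*}
[D_a]\le e^{cL}\big(\theta[D_r]+\varrho[d]+C_1K\big),\qquad[d]\le e^{cL}\big(C_1[D_r]+\varrho[d]+C_1K\big),\\
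[D_r]\le[D_a]\int_0^\infty|h(y)|e^{cy}\,dy+2K .
\end{gather*}
For small $c$, eliminating $[d]$ and $[D_a]$ gives $[D_r]\le\theta_c[D_r]+CK$, where $\theta_c\to\theta+C_1\varrho/(1-\varrho)<1$ as $c\to0$. Fix $c$ with $\theta_c<1$ and let $T\to\infty$. We obtain
\begin{equation}\label{eq:exp}
|r(t)-r_\infty|+|a(t)-a_\infty|+\|V_t-V_\infty\|\le Ce^{-ct}\Big(\|V_0-V_\infty\|+\sup_{t'\ge0}e^{\gamma t'}|\psi(t')|\Big).
\end{equation}
The constants do not depend on the initial law, and depend on the stimulus only through $\bar\mu$ and an upper bound on $\|\mu\|$. With \eqref{eq:tv}, this proves (ii).\qed

\section{Proof of Theorem \ref{thm:sharp}}

We use a bifurcation argument of Hopf type, with the kernel as the parameter. Bifurcations of this kind are classical for epidemics with a fixed period of immunity \cite{HSD}.

Take $\delta=1$ and $\chi=\mathbf 1_{[0,1]}$. It suffices to find $h$ and a positive, continuous, non-constant $T$-periodic solution on $\R$ of
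\begin{equation}\label{eq:integral}
a=(\bar\mu+\alpha h*a)(1-\chi*a).
\end{equation}
Indeed, start from the density $a(-s)$ on $[0,1)$, put the remaining mass $1-\chi*a(0)>0$ on $[1,\infty)$, and apply the input $r=\bar\mu+\alpha h*a$. The resulting activity solves the linear Volterra equation $\tilde a=r(1-\chi*\tilde a)$ with the same past as $a$, so it equals $a$. This solves \eqref{eq:pde} with $\mu(t)=\bar\mu+\alpha\int_t^\infty h(y)a(t-y)dy$.

For $\rho>\alpha-1$ put $\beta=\alpha/(1+\rho)<1$ and $\bar\mu=\rho(1-\beta)$. Then $a_\infty=\rho/(1+\rho)$ solves \eqref{eq:integral}. All small values of $\bar\mu>0$ are obtained with $\rho$ close to $\alpha-1$. Write $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$. We have
\[
|1+\rho\hat\chi(\omega)|^2=\Big(1+\rho\frac{\sin\omega}{\omega}\Big)^2+\rho^2\Big(\frac{1-\cos\omega}{\omega}\Big)^2 .
\]
For every $\rho>0$ this function never vanishes, exceeds $1$ at $0$, tends to $1$ at infinity, and is less than $1$ just below $\omega=2\pi$. So $m(\rho)=\min|1+\rho\hat\chi|$ lies in $(0,1)$ and is attained at some $\omega>0$. The function $m$ is continuous and $\beta\to1$ as $\rho\downarrow\alpha-1$. Hence $m(\rho)<\beta$ for $\rho$ close to $\alpha-1$.

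Fix such a $\rho$ and a minimizer $\omega$. Put $T=2\pi/\omega$ and $z_0=(1+\rho\hat\chi(\omega))/\beta$, so that $0<|z_0|<1$. For complex $z$ with $|z|<1$, the Poisson kernel
\[
h_z(t)=\frac1T\,\frac{1-|z|^2}{|1-ze^{i\omega t}|^2}\,\mathbf 1_{[0,T]}(t)
\]
is a bounded probability density with $\hat h_z(j\omega)=z^j$ for $j\ge0$. Let $E$ be the space of real continuous $T$-periodic functions, and $E_0$ the subspace where the Fourier coefficients of index $\pm1$ vanish. We look for $a=a_\infty+\eta v$, where $v=\cos(\omega\,\cdot)+f$ and $f\in E_0$. For $\eta\ne0$ and $h=h_z$, equation \eqref{eq:integral} reads
\[
\mathcal F(\eta,z,f):=v+\rho\,\chi*v-\beta\,h_z*v+\eta\alpha\,(h_z*v)(\chi*v)=0 .
\]
The map $\mathcal F$ is smooth with values in $E$, and $\mathcal F(0,z_0,0)=0$. Its derivative in $(z,f)$ at this point is
\[
(z',f')\mapsto-\beta\operatorname{Re}(z'e^{i\omega t})+\mathcal Lf',\qquad\mathcal Lf'=f'+\rho\,\chi*f'-\beta\,h_{z_0}*f' .
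\]
The operator $\mathcal L$ is a compact perturbation of the identity of $E_0$. Its Fourier multiplier of index $0$ is $1+\rho-\beta>0$. Those of index $\pm j$, $j\ge2$, do not vanish either, because
\[
|1+\rho\hat\chi(j\omega)|\ge m(\rho)=\beta|z_0|>\beta|z_0|^j .
\]
So $\mathcal L$ is injective, hence invertible, on $E_0$, and the derivative is an isomorphism from $\mathbb C\times E_0$ onto $E$. The implicit function theorem gives a solution for every small $\eta\ne0$. The corresponding $a$ is positive and has a non-zero first Fourier coefficient.\qed

\section{Proof of Theorem \ref{thm:periodic}}

\begin{lemma}\label{lem:smooth}
The map $\cA$ is analytic, for the supremum norm, on the set of bounded Borel inputs with $\inf r>0$.
\end{lemma}

\begin{proof}
By \eqref{eq:ibp} and \eqref{eq:rec}, the driven regime solves
\[
V_t(\ell)=g_t(0,\ell)+\int_0^\infty V_{t-\ell}(s)\,\partial_sg_t(s,\ell)\,ds .
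\]
This is an affine equation for a bounded function of $(t,\ell)$, and its linear part has norm at most $\bar w<1$. Give functions of $s$ the algebra norm ``supremum plus total variation''. Then $g_t(\cdot,\ell)$ has norm at most $Ce^{-\kappa\ell}$. Replacing $r$ by $r+v$ multiplies it by $e^{-I}$, where $I$ is linear in $v$ and has norm at most $2\ell\|v\|$. The $j$-th term of the resulting series has norm at most
\[
Ce^{-\kappa\ell}(2\ell\|v\|)^j/j!\le C(2\|v\|/\kappa)^j,
\]
uniformly in $(t,\ell)$. So the affine equation depends analytically on $r$. The same then holds for its solution $V$, and for $\cA[r](t)=r(t)\big(\phi(0)+\int V_t\,d\phi\big)$.
\end{proof}

\emph{Proof of (i).} Consider the map $x\mapsto\alpha h*\cA[\Phi(\mu+x)]$ on continuous $T$-periodic functions. It is continuous by Lemma \ref{lem:smooth}, and it maps a large ball into itself by \eqref{eq:apriori}. The image of this ball is equicontinuous because $h$ is integrable. Schauder's theorem gives a fixed point, which defines a $T$-periodic regime.

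\medskip
\emph{Proof of (ii).} Take $\rl,\ru,\theta$ from Section \ref{sec:main} for stimuli bounded by $|\bar\mu|+1$. For $\|v\|\le1$ and small $\tau>0$, \eqref{eq:range} gives
\[
\|\cA[r_\infty+\tau v]-\cA[r_\infty-\tau v]\|\le2\theta\tau .
\]
So the derivative of $\cA$ at $r_\infty$ has norm at most $\theta$. Fix $\theta'\in(\theta,1)$. By Lemma \ref{lem:smooth}, $\cA$ is $\theta'$-Lipschitz on a closed ball $B$ of some radius $R\in(0,1]$ around $r_\infty$. Let $\eta=(1-\theta')R/2$. Then $r\mapsto\Phi(\mu+\alpha h*\cA[r])$ is a contraction of $B$ into itself. Its fixed point $r^\star$ is $T$-periodic by uniqueness. Put $a^\star=\cA[r^\star]$.

Now take any solution of \eqref{eq:pde}. Letting $L$ and $t$ tend to infinity in \eqref{eq:12} and \eqref{eq:3} gives $\lim D_r\le2\eta/(1-\theta)<R$. So for large $t_0$ the input equal to $r^\star$ before $t_0$ and to $r$ afterwards belongs to $B$. Lemma \ref{lem:forget} and the Lipschitz bound on $B$ give the first inequality below, and the last line of \eqref{eq:pde} gives the second:
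\[
\limsup_{t\to\infty}|a-a^\star|\le\theta'\limsup_{t\to\infty}|r-r^\star|\le\theta'\limsup_{t\to\infty}|a-a^\star| .
\]
Hence $a-a^\star\to0$.

\medskip
\emph{Proof of (iii).} Choose the time unit so that $\delta=100$. Then $h$ is supported in $[24,26]$ and $T=225$. For small $\eta>0$, let
\[
\mu(t)=\eta^2+2\log(1/\eta)\sum_{p}\mathbf 1_{[p,p+1]}(t),\qquad p\in\{0,85,155\}+225\,\mathbb Z .
\]
We call the intervals $[p,p+1]$ pulses. A neuron is \emph{ready} if its age is at least $100$, and we start with all neurons ready.

The idea is that a majority fires at the pulses $0,155,310,450,\dots$ and a minority at $85,225,380,\dots$. In each double period, one delayed volley of the minority multiplies its size by at most about $1+\alpha$, and one delayed volley of the majority multiplies it by about $e^{-\alpha}$.

Put $A(x,y)=\int_x^ya$ and $m_p=1-A(p,p+1)$. Thus $m_p$ is the probability of not firing during pulse $p$. Constants in $O(\cdot)$ depend only on $\alpha$. We use three facts.
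\begin{enumerate}[(a)]
\item A neuron that is ready at time $p$ misses that pulse with probability at most $\eta^2$. So $m_0\le\eta^2$, and $m_p\le\eta^2+A(p-100,p)$ for $p\ge100$.
\item If $x\ge26$ and $(x,y)$ meets no pulse, then $A(x,y)\le\int_x^yr\le\eta^2(y-x)+\alpha A(x-26,y-24)$.
\item We have $A(p+1,p+100)\le m_p$, and $a\le m_pr$ on $(p+1,p+100)$. So by (b), if $m_p=O(\eta)$, then $A(x,y)=O(\eta^2)$ for every $(x,y)\subset(p+27,p+100)$ that meets no pulse.
\end{enumerate}
We show that $m_0\le\eta$ implies $m_{450}\le\eta$. No other information on times before $1$ is used, so the argument can be repeated every $450$ time units.

\emph{From $0$ to $155$.} By (c), $A(1,100)\le\eta$ and $A(74,78)=O(\eta^2)$. By (b), $A(100,102)=O(\eta^2)$, and then $A(100,126)\le\alpha A(74,102)+O(\eta^2)$. Thus
\[
A(55,126)\le(1+\alpha)\eta+O(\eta^2).
\]
Two more applications of (b) give $A(126,155)=O(\eta)$. So $m_{155}=O(\eta)$ by (a).

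\emph{From $155$ to $310$.} A neuron that fires in $[225,226]$ has no spike in $(126,225)$. Either it fired in $(55,126]$, or it was ready at time $155$ and missed that pulse. Hence
\begin{equation}\label{eq:minority}
A(225,226)\le(1+\alpha)\eta+O(\eta^2).
\end{equation}
By (c), $A(182,225)$ and $A(226,255)$ are $O(\eta^2)$. Repeated use of (b) extends this to $A(226,310)=O(\eta^2)$. By (a), $m_{310}\le(1+\alpha)\eta+O(\eta^2)$.

\emph{From $310$ to $450$.} A neuron that fires in $[380,381]$ has no spike in $(281,380)$. Either it fired in $(234,281]$, which has probability $O(\eta^2)$, or it was ready at time $334$ and did not fire in $[334,337]$. The probability of being ready at time $334$ is at most $m_{310}$, and $\int_{334}^{337}r\ge\alpha A(310,311)=\alpha(1-m_{310})$. Hence
\[
A(380,381)\le m_{310}\,e^{-\alpha(1-m_{310})}+O(\eta^2)\le(1+\alpha)e^{-\alpha}\eta+O(\eta^2).
\]
By (c) and (b), $A(337,380)$ and $A(381,450)$ are $O(\eta^2)$. So (a) gives
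\[
m_{450}\le(1+\alpha)e^{-\alpha}\eta+O(\eta^2).
\]
Since $(1+\alpha)e^{-\alpha}<1$, this is at most $\eta$ when $\eta$ is small.

By induction, $A(450k,450k+1)\ge1-\eta$ for all $k\ge0$. On the other hand \eqref{eq:minority} gives $A(450k+225,450k+226)=O(\eta)$, uniformly in $k$. So $a(t+225)-a(t)$ does not tend to $0$.\qed

\section{Proof of Theorem \ref{thm:finite}}\label{sec:finite}

We combine \eqref{eq:exp} with the usual coupling on bounded time intervals \cite{DFH,Che17}, restarted from the current state of the network. Construct the $N^i$ by thinning independent Poisson measures. Let $\bar N=\frac1n\sum_jN^j$, a measure on $(0,\infty)$. The spikes of one neuron are at least $\delta$ apart, so $Y^j_t=\int_0^{t-}h(t-t')N^j(dt')$ is bounded by a deterministic constant.

The matrix $W=(\alpha_{ij}-\alpha)$ has independent, centred, bounded entries, so its operator norm satisfies $\E\|W\|_{\rm op}\le C\sqrt n$ \cite[Section 4.4]{Ver}. By the Cauchy--Schwarz inequality,
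\begin{equation}\label{eq:weights}
\E\,\frac1n\sum_i\Big|X^i_t-\frac\alpha n\sum_jY^j_t\Big|\le\frac Cn\,\E\|W\|_{\rm op}\le Cn^{-1/2}.
\end{equation}

\emph{One time window.} Fix $t_0\ge0$ and condition on the weights and on the past up to $t_0$. Let $(\tilde r,\tilde a,\tilde V)$ solve \eqref{eq:pde} from time $t_0$, with initial tail function $V^n_{t_0}$ and stimulus
\[
\tilde\mu(t)=\bar\mu+\alpha\int_{(0,t_0]}h(t-t')\,\bar N(dt').
\]
This stimulus is bounded by a deterministic constant. Let $\tilde N^i$ start from the age $S^i_{t_0}$ and be driven by $\tilde r$, using the same Poisson measure as $N^i$. The $\tilde N^i$ are conditionally independent. By linearity in the initial law, their mean activities average to $\tilde a$ and their tail functions average to $\tilde V$.

Let $\pi(t)$ be the expected fraction of indices $i$ for which $N^i$ and $\tilde N^i$ differ on $(t_0,t]$. The first difference occurs at a rate at most $|\Phi(\bar\mu+X^i_t)-\tilde r(t)|$. Averaged over $i$, this rate has expectation at most $C(\pi(t)+n^{-1/2})$. Indeed, we first use \eqref{eq:weights}. We then replace each $N^j$ by $\tilde N^j$ after $t_0$, at a cost $C\pi(t)$. What remains is the deviation from its mean of an average of bounded, conditionally independent variables. Gr\"onwall's lemma gives $\pi(t_0+T)\le C_Tn^{-1/2}$.

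For $n$ independent real variables, the expected supremum distance between the empirical tail function and its mean is at most $4n^{-1/2}$, by symmetrization and Doob's inequality. Therefore
\begin{equation}\label{eq:window}
\E\|V^n_{t_0+T}-\tilde V_{t_0+T}\|\le C_Tn^{-1/2},
\end{equation}
where $C_T$ does not depend on $t_0$ or $n$.

\medskip
\emph{Iteration.} Put $D(t)=\|V^n_t-V_\infty\|$ for $t\ge\delta$, and $D(t)=1$ for $t<\delta$. For the restarted system, the function $\psi$ of \eqref{eq:exp} is
\[
\psi(t)=\alpha\int_{(-\infty,t_0]}h(t_0+t-t')\,\big(\bar N(dt')-a_\infty\,dt'\big).
\]
Let $t_k=t_0-k\delta$. For $0<y\le\delta$ we have
\[
\big|\bar N((t_k-y,t_k])-a_\infty y\big|\le D(t_k).
\]
Indeed, if $t_k\ge\delta$ the two terms equal $1-V^n_{t_k}(y)$ and $1-V_\infty(y)$, and otherwise both lie in $[0,1]$. The supremum and the variation of $h$ on $[x,\infty)$ are at most $Ce^{-\gamma x}$. Integrating by parts on each block $(t_k-\delta,t_k]$ gives
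\[
e^{\gamma t}|\psi(t)|\le C\sum_{k\ge0}e^{-\gamma k\delta}D(t_k).
\]
With \eqref{eq:exp} and \eqref{eq:window}, we obtain for all $t_0\ge0$ and $T\ge\delta$
\begin{equation}\label{eq:iterate}
\E D(t_0+T)\le Ce^{-cT}\sum_{k\ge0}e^{-\gamma k\delta}\,\E D(t_0-k\delta)+C_Tn^{-1/2},
\end{equation}
where $c$ and $C$ do not depend on $T$. Let $c'=\frac12\min(c,\gamma)$, and fix $T\ge\delta$ such that
\[
Ce^{-(c-c')T}\sum_{k\ge0}e^{-(\gamma-c')k\delta}\le\tfrac12 .
\]
The bound $\E D(t)\le e^{-c'(t-T)}+2C_Tn^{-1/2}$ holds for $t\le T$ because $D\le1$. By \eqref{eq:iterate}, if it holds for $t\le jT$ then it holds for $t\le(j+1)T$. So it holds for all $t$.\qed

\section{Conclusion and Outlooks}

In \cite{Che18} the value $\alpha_c=1$ marks a transition of the steady state. For the dead time model, Theorems \ref{thm:main} and \ref{thm:sharp} show that it is also the exact threshold up to which no delay and no constant stimulus can synchronize the population. The connectivity that maximizes the static sensitivity lies below $\alpha_c$, so for every kernel it corresponds to a state that attracts all solutions. For stimuli that vary in time and $\alpha<1$, the largest gain in amplitude is $1/(1-\alpha)$. Entrainment behaves differently: it holds for weak modulations up to $\alpha_c$, but strong pulses can defeat it at any positive connectivity.

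Two questions remain open here. For a fixed kernel and stimulus, stability may persist beyond $\alpha_c$, and we do not know whether the local criteria of \cite{CCT2} then decide global convergence. Also, the comparison in Step 2 of Proposition \ref{prop:range} relies on monotonicity in the age, while \eqref{eq:key} uses the product form of the intensity. Finding sharp envelopes when the refractory period itself depends on the input would extend the method to other time elapsed models.

\begin{thebibliography}{99}
\small
\bibitem{AN} Z. Agathe-Nerine. Long-term stability of interacting Hawkes processes on random graphs. arXiv:2207.13942.
\bibitem{BM} P. Br\'emaud and L. Massouli\'e. Stability of nonlinear Hawkes processes. \emph{Ann. Probab.} 24, 1996.
\bibitem{CCT1} M. J. C\'aceres, J. A. Ca\~nizo and N. Torres. Comparison principles and asymptotic behavior of delayed age-structured neuron models. arXiv:2502.13553.
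\bibitem{CCT2} M. J. C\'aceres, J. A. Ca\~nizo and N. Torres. On the local stability of the elapsed-time model in terms of the transmission delay and interconnection strength. arXiv:2504.17358.
\bibitem{TCPS} M. J. C\'aceres, B. Perthame, D. Salort and N. Torres. An elapsed time model for strongly coupled inhibitory and excitatory neural networks. arXiv:2103.10737.
\bibitem{CY} J. A. Ca\~nizo and H. Yolda\c{s}. Asymptotic behaviour of neuron population models structured by elapsed-time. arXiv:1803.07062.
\bibitem{Che17} J. Chevallier. Mean-field limit of generalized Hawkes processes. \emph{Stochastic Process. Appl.} 127, 2017.
\bibitem{Che18} J. Chevallier. Stimulus sensitivity of a spiking neural network model. arXiv:1709.06958.
\bibitem{Deg} M. Deger, M. Helias, S. Cardanobile, F. M. Atay and S. Rotter. Non-equilibrium dynamics of stochastic point processes with refractoriness. arXiv:1002.3798.
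\bibitem{DFH} S. Delattre, N. Fournier and M. Hoffmann. Hawkes processes on large networks. \emph{Ann. Appl. Probab.} 26, 2016.
\bibitem{DL} C. Duval and E. Lu\c{c}on. Local stability and rates of convergence to equilibrium for the nonlinear renewal equation; applications to Hawkes processes. arXiv:2512.14214.
\bibitem{Ger} W. Gerstner. Population dynamics of spiking neurons: fast transients, asynchronous states, and locking. \emph{Neural Comput.} 12, 2000.
\bibitem{HN} O. H\"aggstr\"om and K. Nelander. Exact sampling from anti-monotone systems. \emph{Statist. Neerlandica} 52, 1998.
\bibitem{HSD} H. W. Hethcote, H. W. Stech and P. van den Driessche. Nonlinear oscillations in epidemic models. \emph{SIAM J. Appl. Math.} 40, 1981.
\bibitem{KC} O. Kinouchi and M. Copelli. Optimal dynamical range of excitable networks at criticality. \emph{Nature Physics} 2, 2006.
\bibitem{MW} S. Mischler and Q. Weng. Relaxation in time elapsed neuron network models in the weak connectivity regime. arXiv:1505.06097.
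\bibitem{PPS10} K. Pakdaman, B. Perthame and D. Salort. Dynamics of a structured neuron population. \emph{Nonlinearity} 23, 2010.
\bibitem{PRS} B. Perthame, C. Rieutord and D. Salort. Strongly nonlinear age structured equation, time-elapsed model and large delays. arXiv:2503.09157.
\bibitem{RDL} M. B. Raad, S. Ditlevsen and E. L\"ocherbach. Stability and mean-field limits of age dependent Hawkes processes. arXiv:1806.06370.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Weng} Q. Weng. General time elapsed neuron network model: well-posedness and strong connectivity regime. arXiv:1512.07112.
\end{thebibliography}

\end{document}
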